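# Compatible critics and detailed balance in linearly-solvable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a critic that bootstraps can deliver the exact policy gradient of a linearly-solvable MDP. If the passive dynamics satisfy detailed balance, two-step temporal differences do so for arbitrary features, whatever the approximation error and the mixing time. Otherwise, at almost every Gibbs policy, every temporal-difference rule points uphill for some feature and cost. For diffusions on a torus we determine the smallest worst-case error attainable by any on-policy sampling method. It is zero under detailed balance, $2\tanh(|\int a|/2)$ on a circle with drift $a$, and infinite in all other cases.

## 1 Introduction

A critic is compatible if it can replace the true value function without changing the policy gradient [8, 13]. Todorov [14] constructed such a critic over the state space of a linearly-solvable MDP (LMDP). He found that the least-squares fit to the cost-to-go is not compatible, and repaired it with a second regression on auxiliary features. The repair is guaranteed to be exact only with full returns ($\lambda=1$), while his experiments used $\lambda=0.2$ to reduce variance. This suggests a question: **for which passive dynamics can a critic with a short horizon be exactly compatible?**

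Existing results make the bias small by letting the horizon outgrow the mixing time [2, 8, 17]. The closest work is by Ollivier [10]. He showed that temporal-difference (TD) learning is a gradient descent for reversible policies, and bounded the bias of the policy gradient by the Dirichlet norm of the approximation error. The equivalence between soft Q-learning and policy gradients [12] relates two estimators, but does not say when their truncations are unbiased.

We show that the answer is detailed balance. Under this condition a horizon of two steps removes the bias altogether (Theorem 1). Most of the work lies in the converses. In discrete problems they rest on a rigidity property of Gibbs policies (Theorems 2 and 3). In continuous problems we obtain the exact limiting minimax error over all on-policy sampling methods (Theorem 4).

## 2 Discrete problems

### 2.1 Background on LMDPs

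The state space has $n\ge3$ elements and the state cost is $q(x)$. The passive dynamics $p(x'|x)$, with transition matrix $P$, are irreducible and aperiodic. They satisfy *detailed balance*, or are *reversible*, if $\nu(x)p(x'|x)$ is symmetric in $x,x'$ for some positive $\nu$.

A policy $\pi$ pays $\ell(x)=q(x)+D_{\rm KL}(\pi(\cdot|x)\|p(\cdot|x))$ per step. We use the Gibbs policies

$$\pi(x'|x)=\frac{p(x'|x)\exp(-h(x'))}{\sum_y p(y|x)\exp(-h(y))},\qquad h=h_0+\mathbf w^{\mathsf T}\mathbf f. \tag{1}$$

In [14] the offset $h_0$ is zero. Including it lets the current policy and the features vary independently, as they do when the energy is nonlinear and $\mathbf f=\nabla_{\mathbf w}h$.

Let $\Pi$ be the transition matrix of $\pi$, let $\mu$ be its stationary density, and put $\mu(x,x')=\mu(x)\pi(x'|x)$. Inner products, adjoints and covariances refer to $\mu$. In particular $\Pi^*$ is the time reversal of $\Pi$. The Bellman error of $h$ is

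$$e\triangleq h-q+\log P\exp(-h). \tag{2}$$

Since $\ell=h-\Pi h-e$, the average cost $c$ and differential cost-to-go $v$ satisfy

$$c=-\langle 1,e\rangle,\qquad (I-\Pi)(h-v)=e+c. \tag{3}$$

Thus, for fixed $h$, the choice of $q$ can make $h-v$ any function, up to a constant.

Theorem 1 of [14] states that $\nabla_{\mathbf w}c=\sum_{x,x'}\mu(x)\nabla_{\mathbf w}\pi(x'|x)\,(\log(\pi/p)+v(x'))$. Substituting $\nabla_{\mathbf w}\log\pi=\Pi\mathbf f(x)-\mathbf f(x')$ gives the gradient and the Fisher metric:

$$\nabla_{\mathbf w}c=\langle \mathbf f,M(h-v)\rangle,\qquad G=\langle\mathbf f,M\mathbf f^{\mathsf T}\rangle,\qquad M\triangleq I-\Pi^*\Pi. \tag{4}$$

The form $\langle f,Mf\rangle$ is the mean conditional variance of $f(x')$ given $x$. Hence $M$ is positive semidefinite, and it is nonzero because the chain is not deterministic.

Replacing $v$ in (4) by a critic $\widehat v=h_0+\mathbf r^{\mathsf T}\mathbf f$ gives the estimate $\widehat\nabla c=G(\mathbf w-\mathbf r)$. The critic is *compatible* if $\widehat\nabla c=\nabla_{\mathbf w}c$.

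### 2.2 Temporal-difference critics

A *TD rule* is a real matrix $W$ which commutes with $\Pi$, annihilates constants, and satisfies $\langle f,Wf\rangle>0$ for nonconstant $f$. Its critic solves $\langle\mathbf f,W(v-\widehat v)\rangle=0$, that is,

$$\langle\mathbf f,W\mathbf f^{\mathsf T}\rangle(\mathbf w-\mathbf r)=\langle\mathbf f,W(h-v)\rangle. \tag{5}$$

We take the features to be linearly independent modulo constants, so the solution is unique.

The $k$-step rule is $W=I-\Pi^k$. TD($\lambda$) is a geometric mixture of these [16], and least squares with a free constant is the limit $k\to\infty$. The definition also admits rules tuned to the current policy with full knowledge of the model.

**Lemma 1.** *Fix $h$ and a TD rule $W$. If $W$ is a multiple of $M$, its critic is compatible for all features and costs. Otherwise there are a single feature and a state cost for which $\widehat\nabla c$ and $\nabla_wc$ have strictly opposite signs.*

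**Proof:** The first claim follows from (4, 5).

For the second, suppose that $Mf$ and $W^*f$ are linearly dependent for every $f$. If $f$ is nonconstant then $W^*f\ne0$, so $Mf=\kappa(f)W^*f$. If $f,g$ are independent modulo constants then $W^*f,W^*g$ are independent, and so $\kappa(f)=\kappa(f+g)=\kappa(g)$. Since $n\geq3$, it follows that $\kappa$ is constant and $M=\kappa W^*$. As $M$ is nonzero and self-adjoint, $W$ is a multiple of $M$.

In the remaining case, choose $f$ with $Mf$ and $W^*f$ independent. By (3) we can choose $q$ so that $\langle Mf,h-v\rangle=1$ and $\langle W^*f,h-v\rangle=-1$. Then $\nabla_wc=1$, whereas $\widehat\nabla c=-\langle f,Mf\rangle/\langle f,Wf\rangle<0$. ∎

### 2.3 Two steps are exact under detailed balance

Write $M=(I+\Pi^*)(I-\Pi)+(\Pi-\Pi^*)$. For any LMDP, (3, 4) then give

$$\nabla_{\mathbf w}c=\operatorname{Cov}(\mathbf f+\Pi\mathbf f,\,e)+\sum_{x,x'}\big(\mu(x,x')-\mu(x',x)\big)\,\mathbf f(x)\,(h-v)(x'). \tag{6}$$

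The cost-to-go enters only through the net probability current. If $p$ is reversible then

$$\mu(x,x')\propto \nu(x)p(x'|x)\exp(-h(x)-h(x')), \tag{7}$$

because the right side is symmetric and its conditional density is $\pi$. Every Gibbs policy is therefore reversible. The current vanishes, and $M=I-\Pi^2$ is the two-step rule.

We can also differentiate once more. Let $\mathbf s=\mathbf f(x)+\mathbf f(x')$, and let $\bar{\mathbf s}$ be its centered version. By (7) and (2), $\nabla_{\mathbf w}\log\mu(x,x')=-\bar{\mathbf s}$ and $\nabla_{\mathbf w}e=\mathbf f-\Pi\mathbf f$. The covariance of $\mathbf s$ with the latter is $G$. This proves

**Theorem 1.** *Suppose $p$ is reversible. For all features, costs and parameters, the critic determined by*

$$\mathbb E\big[\mathbf f(x_0)\big(\ell(x_0)+\ell(x_1)-2c+\widehat v(x_2)-\widehat v(x_0)\big)\big]=0 \tag{8}$$

*along the stationary chain is compatible, and $\mathbf w-\mathbf r$ is the exact natural gradient. Moreover*

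$$\nabla_{\mathbf w}c=\operatorname{Cov}(\mathbf s,e(x)),\qquad \nabla^2_{\mathbf w}c=G-\mathbb E\big[\bar{\mathbf s}\bar{\mathbf s}^{\mathsf T}(e(x)+c)\big]. \tag{9}$$

By Lemma 1, the two-step rule is the only one, up to scale, which never points uphill. This explains the failure of least squares observed in [14]: on a reversible problem it looks too far ahead.

The mixing time has disappeared from (9). Suppose $\|\mathbf f(x)\|\le1$ and $\max e-\min e\le B$. Two independent stationary transitions give the unbiased gradient estimate $\frac12(\mathbf s-\mathbf s')(e-e')$, whose norm is at most $2B$. The Hessian has norm at most $1+4B$. These bounds hold even though $v$ can be arbitrarily large.

Two other methods in [14, §2.6] are closely related. Approximate policy iteration with the critic (8) is exactly the natural gradient method with unit step. The Gauss-Newton method is driven by $\operatorname{Cov}(\mathbf f-\Pi\mathbf f,e)$, which differs from the true gradient by one sign.

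The factorization of $I-\Pi^2$ was used earlier by Dellaportas and Kontoyiannis [4], to compute optimal control variates for reversible samplers.

### 2.4 Rigidity of Gibbs policies

Suppose a TD rule is a multiple of $M$. Then $\Pi$ commutes with $\Pi^*\Pi$. It therefore preserves the mutually orthogonal eigenspaces of $\Pi^*\Pi$, and acts on each as a multiple of an isometry. Hence $\Pi$ is *normal*: $\Pi\Pi^*=\Pi^*\Pi$.

Normality is weaker than reversibility. For example, every translation-invariant walk on a cycle is normal. We now show that such examples do not survive perturbation of the energy.

**Lemma 2.** *(a) A given complex number $\theta\notin\{0,1\}$ is an eigenvalue of $\Pi$ only for a Lebesgue-null set of energies $h$.*

*(b) If $p$ is not reversible, then $\Pi$ is normal only for a null set of energies.*

**Proof:** We identify functions with diagonal matrices when they multiply operators. With $z=\exp(-h)$, the policy is $\Pi_z=(Pz)^{-1}P\operatorname{diag}(z)$. Define

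$$F(\xi)\triangleq\det(\operatorname{diag}\xi-P),\qquad \xi\in\mathbb C^n .$$

*Step 1: $F$ is irreducible.* This is classical (cf. [6]), and we recall the argument. $F$ has degree one in each variable, so two nonconstant factors would involve complementary sets of variables. Comparing leading coefficients identifies them, up to scale, with the determinants of the corresponding principal submatrices. Neither vanishes at $\xi=1$, because a proper principal submatrix of $P$ has spectral radius below one. But $F(1)=0$.

If $F$ does not divide a polynomial $Q$, their common zero set thus has dimension at most $n-2$. The cone over it has dimension at most $n-1$. Therefore:

$(\ast)$ *For $\xi$ outside a proper algebraic set, no nonzero multiple of $\xi$ is a common zero of $F$ and $Q$.*

For positive $\xi$, let $t_0$ and $z$ be the Perron root and vector of $K_\xi=\xi^{-1}P$. Then $Pz/z=t_0\xi$, and $\Pi_z$ is diagonally similar to $K_\xi/t_0$.

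*Step 2: proof of (a).* The number $\theta$ is an eigenvalue of $\Pi_z$ exactly when $F(\theta Pz/z)=0$. This equation is rational in $z$. If it holds on a set of positive measure, it holds for all positive $z$. Every positive $\xi$ then has a nonzero multiple at which both $F(\cdot)$ and $F(\theta\,\cdot)$ vanish.

By $(\ast)$, $F(\theta\xi)=\theta^nF(\xi)$ identically. Since $F(1)=0$, both $\theta$ and $1/\theta$ are eigenvalues of $P$. So $|\theta|=1$, and aperiodicity forces $\theta=1$.

*Step 3: complex energies.* For (b), suppose that $p$ is not reversible and that $\Pi_z$ is normal on a set of positive measure.

Let $\tau(z)$ be the vector of diagonal cofactors of $I-\Pi_z$. When this matrix has rank $n-1$, the vector $\tau$ spans its left kernel. Call a complex $z$ *regular* if $z$, $Pz$ and $\tau(z)$ have no zero entries. For regular $z$ put $\Pi_z^\dagger=\tau^{-1}\Pi_z^{\mathsf T}\tau$. This equals $\Pi_z^*$ when $z$ is positive.

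The commutator of $\Pi_z$ and $\Pi_z^\dagger$ is rational in $z$, so it vanishes at every regular $z$. In particular all Gibbs policies are normal.

The two matrices also have the same kernel at every regular $z$. Indeed each has the rank of $P$. For positive $z$, normality shows that stacking them does not increase the rank. The larger minors of the stacked matrix therefore vanish identically.

*Step 4: an eigenfunction of constant modulus.* Apply $(\ast)$ to $Q=\prod_x\partial F/\partial\xi_x$, and take an open ball $\mathcal U$ of positive vectors outside the exceptional set. Fix $\xi\in\mathcal U$, and let $\Pi=\Pi_z$ be the corresponding policy.

For any eigenvalue $t\neq0$ of $K_\xi$, all diagonal cofactors of $\operatorname{diag}(t\xi)-P$ are nonzero. Its kernel is thus a line spanned by a vector with no zero entries. Since $\Pi$ is normal, its nonzero eigenvalues are simple, and their eigenfunctions vanish nowhere.

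The policy $\Pi$ is not reversible. Otherwise $P$, which is a Gibbs policy relative to $\Pi$, would be reversible by (7). Being normal but not self-adjoint, $\Pi$ has a nonreal eigenvalue $\zeta$. Let $\phi$ be its eigenfunction. By normality the left eigenvector is $\mu\bar\phi$.

Now use $z\phi$ in place of $z$. We have $\Pi_{z\phi}=\zeta^{-1}\phi^{-1}\Pi\phi$, whose eigenvalue $1$ is simple with left eigenvector $\mu|\phi|^2$. Hence $z\phi$ is regular, and

$$\Pi_{z\phi}^\dagger=\zeta^{-1}\bar\phi^{-1}\Pi^*\bar\phi .$$

Put $\chi=\phi/\bar\phi$. By Step 3, the operator $\chi^{-1}\Pi\chi$ commutes with $\Pi^*$ and has the same kernel. The fixed vectors of $\Pi^*$ are the constants, so this operator maps $1$ to a nonzero constant $\theta$. In other words

$$\Pi\chi=\theta\chi,\qquad |\chi|\equiv1,\qquad\theta\ne0 .$$

Also $\theta\ne1$. Otherwise $\chi$ would be constant, $\phi$ would be proportional to $\bar\phi$, and $\zeta$ would be real.

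*Step 5: conclusion.* On $\mathcal U$ the matrix $K_\xi$ has exactly $\operatorname{rank}P$ nonzero eigenvalues, all simple. They are therefore analytic functions $t_0,t_1,\dots$ of $\xi$. If $t_i$ corresponds to a unit-norm eigenfunction $\phi_i$ of $\Pi$, first-order perturbation theory gives

$$\partial\log t_i/\partial\log\xi_x=-\mu(x)|\phi_i(x)|^2 .$$

By Step 4, at every point of $\mathcal U$ some ratio $t_i/t_0$ with $i\geq1$ has zero gradient. One ratio thus has zero gradient on a set of positive measure, and by analyticity it is constant. This constant lies outside $\{0,1\}$ and is an eigenvalue of $\Pi_z$ for an open set of $z$, contradicting (a). ∎

Aperiodicity cannot be dropped, as a deterministic cycle on three states shows.

### 2.5 Detailed balance is necessary

Lemma 1, the observation that opens Section 2.4, and Lemma 2(b) together give

**Theorem 2.** *Suppose $p$ is not reversible. At almost every energy $h$, every TD rule gives the gradient the wrong sign for some feature and state cost.*

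So if even a small open set of energies admits TD rules that never point uphill, then $p$ is reversible and each of those rules is a multiple of the two-step rule.

The construction in [14] also uses the model-based quantity $\Pi\mathbf f$. To see whether this helps, consider estimates of the form

$$\sum_{k\ge0}\operatorname{Cov}\big(\alpha_k\mathbf f(x_0)+\beta_k\Pi\mathbf f(x_0),\;e(x_k)\big). \tag{10}$$

By (3, 4), the true gradient is obtained with $\alpha_k=1$ for all $k$, $\beta_0=0$, and $\beta_k=-1$ for $k\ge1$. Truncating or discounting this sum makes the weights summable. Under detailed balance, (6) shows that the single term $\alpha_0=\beta_0=1$ suffices.

**Theorem 3.** *Suppose $P$ is nonsingular and not reversible, and fix absolutely summable weights $\alpha_k,\beta_k$. At almost every energy, (10) differs from the policy gradient for some feature and state cost.*

**Proof:** Let $\alpha(t)=\sum\alpha_kt^k$, $\beta(t)=\sum\beta_kt^k$ and $\psi(t)=t+(1-t)\beta(t)$. Exactness for all features and costs means $M=(\alpha(\Pi)+\Pi^*\beta(\Pi))(I-\Pi)$, or equivalently

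$$\Pi^*\psi(\Pi)=I-\alpha(\Pi)(I-\Pi).$$

The function $\psi$ is analytic in the unit disc and continuous on its closure, with $\psi(1)=1$. It therefore has at most countably many zeros in the disc. The eigenvalues of $\Pi$ other than $1$ are nonzero and lie in the open disc. By Lemma 2(a), $\psi(\Pi)$ is invertible at almost every energy. At such an energy, exactness makes $\Pi^*$ commute with $\Pi$. Lemma 2(b) excludes this almost everywhere. ∎

## 3 Continuous problems

The discrete converses concern exactness within families of critics. One could still hope that a small violation of detailed balance costs only a small error, perhaps with a cleverer estimator. For diffusions we can settle this for all estimators based on on-policy samples.

### 3.1 Policy gradient and TD(0)

On the torus $\mathbb R^d/\mathbb Z^d$, consider the linearly-solvable problem

$$d\mathbf x=(\mathbf a+\mathbf u)\,dt+d\omega,\qquad \ell=q+\tfrac12|\mathbf u|^2,\qquad \mathbf u=-\nabla h, \tag{11}$$

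with smooth $\mathbf a$, $q$ and $h=h_0+\mathbf w^{\mathsf T}\mathbf f$. Detailed balance means that $\mathbf a=-\nabla V$ for a function $V$ on the torus.

Let $\mathcal L$ be the generator of the policy, and write $\mu(\cdot)$ for stationary expectation. The Bellman error is

$$e\triangleq-\ell-\mathcal Lh=\tfrac12|\nabla h|^2-\tfrac12\Delta h-\mathbf a\cdot\nabla h-q .$$

Since $\mu(\mathcal Lg)=0$ for smooth $g$, we have $c=-\mu(e)$. The derivative $\nabla_{\mathbf w}e=-\mathcal L\mathbf f$ has mean zero, so

$$\nabla_{\mathbf w}c=-\int e\,\nabla_{\mathbf w}\mu\;d\mathbf x. \tag{12}$$

The TD(0) equation $\mu(\mathbf f(\ell-c+\mathcal L\widehat v))=0$ reads

$$-\mu(\mathbf f\,\mathcal L\mathbf f^{\mathsf T})(\mathbf w-\mathbf r)=\operatorname{Cov}(\mathbf f,e).$$

From $\mu(\mathcal L(f_if_j))=0$, the matrix on the left has symmetric part $G/2$, where $G_{ij}=\mu(\nabla f_i\cdot\nabla f_j)$. It is symmetric if there is one feature or if the policy is reversible. In either case TD(0) estimates the gradient as

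$$\widehat\nabla c=G(\mathbf w-\mathbf r)=2\operatorname{Cov}(\mathbf f,e). \tag{13}$$

Under detailed balance every policy is reversible and $\mu\propto\exp(-2V-2h)$, so (12) equals (13). This is the continuous version of Theorem 1. The formula itself is the familiar energy gradient of variational Monte Carlo [15].

From now on we consider one feature. A *normalized instance* is a smooth triple $(h,q,f)$ with $|f|\le1$ and $|e|\le1$. Its gradient $c'$ is the derivative of the average cost of $h+wf$ at $w=0$.

### 3.2 The bias on a circle

Let $d=1$ and $A=2|\int_0^1a|$. The stationary density is

$$\mu(x)\propto\exp(-2h(x))\int_x^{x+1}\exp\Big(2h(y)-2\int_x^ya\Big)dy .$$

Let $\nu_x$ be the probability density on the circle proportional to the integrand. Then $\partial_w\log\mu(x)=-2f(x)+2\nu_x(f)+\text{const}$, and (12) gives

$$c'=2\operatorname{Cov}(f,e)-2\operatorname{Cov}(\nu_x(f),e(x)).$$

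The ratio $\nu_x/\nu_{x'}$ is constant on each of the two arcs between $x$ and $x'$, and its two values differ by the factor $\exp A$. With $\sigma$ the logistic function, the total variation distance between $\nu_x$ and $\nu_{x'}$ is therefore at most

$$\max_t\,(\sigma(t)-\sigma(t-A))=\tanh(A/4).$$

So $\nu_x(f)$ has range at most $2\tanh(A/4)$. A covariance is at most one quarter of the product of the ranges. Every normalized instance thus satisfies

$$|c'-2\operatorname{Cov}(f,e)|\le2\tanh(A/4). \tag{14}$$

This is essentially the thermodynamic response bound of [5, 11]. We will show that no estimator improves on it, and that it has no counterpart in higher dimensions.

### 3.3 Confining a diffusion to a network

A steep energy can hold the state near a network of wires. Related limits are known [1], and we prove the stationary version needed here.

We use the following standard facts [3]. A diffusion on the torus with unit noise and bounded measurable drift $\mathbf B$ has a unique stationary density. It is positive, continuous and in $H^1$, and it satisfies

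$$\int(\tfrac12\nabla\mu-\mu\mathbf B)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1. \tag{15}$$

Taking $\varphi=\log\mu$ gives $\int|\nabla\sqrt\mu|^2\le\|\mathbf B\|_\infty^2$. By compactness and uniqueness, $\mu$ is continuous in $L^1$ under bounded almost-everywhere convergence of the drift.

Let $d\ge2$. Let $\Gamma$ be a connected finite graph embedded in the torus with axis-parallel edges, and put $D(\mathbf x)=\operatorname{dist}(\mathbf x,\Gamma)^2$. A subscript $\parallel$ denotes the component along an edge.

**Lemma 3.** *Let $\mathbf b_\delta\to\mathbf b$ uniformly as $\delta\to0$, with $\mathbf b$ smooth. Let $\mu_\delta$ be stationary for the drift $\mathbf b_\delta-\nabla D/(2\delta^2)$. Every weak limit point of $\mu_\delta$ has a continuous density $m$ with respect to length on $\Gamma$. The current $b_\parallel m-m'/2$ is constant on each edge and conserved at each vertex.*

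**Proof:** We have $|\nabla D|^2=4D$ almost everywhere. Also $\Delta D\le2d$ in the sense of distributions, because $D-|\mathbf x|^2$ is concave on the covering space. Using $D$ and then $D^2$ in (15) gives

$$\mu_\delta(D)\le C\delta^2,\qquad\mu_\delta(D^2)\le C\delta^4. \tag{16}$$

Write $\mu_\delta=\kappa\psi^2$ with $\kappa=\exp(-D/\delta^2)$. The vector field in (15) becomes $\kappa\psi(\nabla\psi-\mathbf b_\delta\psi)$. Using $\varphi=\log\psi$ and Cauchy-Schwarz gives

$$\int\kappa|\nabla\psi|^2\le\|\mathbf b_\delta\|_\infty^2\le C. \tag{17}$$

*The density.* Fix $L\ge1$ and take $\delta$ small. Surround each edge by a cylinder of radius $L\delta$ which stops $2L\delta$ short of its ends. These cylinders are disjoint, and on each of them $\kappa$ does not depend on the axial coordinate $s$.

Let $\Psi(s)^2$ be the integral of $\mu_\delta$ over the cross-section at $s$. Then $\int\Psi^2\le1$, and (17) with Cauchy-Schwarz gives $\int|\Psi'|^2\le C$. So on each edge $\Psi$ is bounded and $\frac12$-Hölder, with constants independent of $L$ and $\delta$.

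On the ball of radius $3L\delta$ around a vertex $\mathbf v$ we have $\exp(-9L^2)\le\kappa\le1$. By (17), the function $\delta^{(d-1)/2}\psi(\mathbf v+\delta\mathbf y)$ has Dirichlet integral $O_L(\delta)$ on $|\mathbf y|\le3L$. The Poincaré and trace inequalities place it within $O_L(\sqrt\delta)$ of a single constant, in $L^2$ of the ball and of the end disc of each adjacent cylinder.

It follows that the end values of $\Psi$ at $\mathbf v$ agree up to $O_L(\sqrt\delta)$. The constant is bounded because $\Psi$ is, so the ball has mass $O_L(\delta)$.

The cylinders and balls cover $\{D\le L^2\delta^2\}$, and by (16) the remaining mass is at most $C/L^2$. Any limit point is therefore within total mass $C/L^2$ of a measure $\Psi_L^2\,ds$, where the functions $\Psi_L$ are uniformly bounded and equicontinuous on $\Gamma$. Letting $L\to\infty$ gives the continuous density $m$.

*The current.* Let $\varphi$ be smooth on $\Gamma$ and constant near each vertex. Extend it smoothly to the torus so that, near $\Gamma$, it is constant on cross-sections and around vertices. Then $\nabla\varphi\cdot\nabla D$ vanishes near $\Gamma$, so it is bounded by $CD^2$.

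By (16), the singular drift drops out of (15) in the limit, leaving

$$\int_\Gamma(\tfrac12\varphi''+b_\parallel\varphi')\,m\,ds=0 .$$

Test functions supported inside an edge show that the current is constant there. Those equal to one near a single vertex and zero near the others show that it is conserved. ∎

### 3.4 Gradients that samples do not see

Out of equilibrium, rarely visited barriers influence the occupancy of wells, as Landauer observed [9]. We amplify this effect by placing many loops in series, an idea reminiscent of kinetic proofreading [7]. All the loops will draw on the same circulation of $\mathbf a$. Define

$$\beta(\mathbf a)\triangleq\begin{cases}0&\text{if }\mathbf a\text{ is a gradient},\\ 2\tanh\big(\tfrac12|\int_0^1a|\big)&\text{if }d=1,\\ \infty&\text{otherwise}.\end{cases}$$

**Lemma 4.** *Suppose $\mathbf a$ is not a gradient. For every $0<\gamma<\beta(\mathbf a)$ and $\eta>0$ there is a normalized instance with $c'>\gamma$ and $\mu(\operatorname{supp}f)<\eta$.*

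**Proof:** *The network.* Let $d\ge2$. If $\mathbf a$ has nonzero curl somewhere, a small axis-parallel square has nonzero circulation. If its curl vanishes, some coordinate circle has nonzero circulation.

By continuity there is $A_0>0$ with the following property. For every $J$ we can find $J$ disjoint concentric squares, or parallel circles, with $A_j\triangleq2|\oint_j\mathbf a|\ge A_0$. Join consecutive loops by perpendicular bridges, placed alternately on opposite sides. Give loop $j$ an entry $\mathbf i_j$ and a distinct exit $\mathbf o_j$, so that the bridges run from $\mathbf o_j$ to $\mathbf i_{j+1}$. This is the graph $\Gamma$.

For $d=1$, let $\Gamma$ be the circle itself, with $J=1$ and any distinct entry and exit. In both cases we can arrange that

$$2\sum_{j=1}^J\tanh(A_j/4)>\gamma. \tag{18}$$

*The stationary density on the network.* For the drift $\mathbf b=\mathbf a-\nabla h$, write $m=\exp(-2h)\rho$. Each loop consists of two arcs from entry to exit. Along arc $i$, define

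$$\theta_i(s)=2\int_0^sa_\parallel,\qquad R_i=\int\exp(2h-\theta_i)\,ds,$$

and let $\Theta_i$ be the final value of $\theta_i$. Number the arcs so that $\Theta_1-\Theta_2=A_j$. If arc $i$ carries the current $I_i$, then

$$(\rho\exp(-\theta_i))'=-2I_i\exp(2h-\theta_i). \tag{19}$$

Integration gives $\rho(\mathbf i_j)-\rho(\mathbf o_j)\exp(-\Theta_i)=2I_iR_i$. By conservation, the bridges carry no current and $I_1+I_2=0$. With $t_j=\log(R_2/R_1)$ we obtain

$$\log\frac{\rho(\mathbf o_j)}{\rho(\mathbf i_j)}=\Theta_2+\Lambda_j(t_j),\qquad\Lambda_j(t)\triangleq\log\frac{1+\exp t}{1+\exp(t-A_j)}. \tag{20}$$

Across a bridge, $\rho$ changes by a factor independent of $h$. These relations determine $m$ uniquely.

Rescale $\rho$ so that $\rho(\mathbf i_1)=1$. Since $0\le\Lambda_j\le A_j$, and $\rho\exp(-\theta_i)$ is monotone along each arc, $\rho$ has positive upper and lower bounds independent of $h$. Note also that $\Lambda_j'(A_j/2)=\tanh(A_j/4)$.

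*Barriers and wells.* Mark an interior point on every arc. Fix a smooth $f$ with $|f|\le1$ which vanishes near $\mathbf i_1$ and $\mathbf o_J$, equals $-1$ near the marks on first arcs, and equals $1$ near the marks on second arcs. Fix a smooth $e$ with $|e|\le1$ which equals $1$ near $\mathbf i_1$ and $-1$ near $\mathbf o_J$.

Consider energies $k+wf$ with $0\le w\le1$. Here $k$ runs through a sequence of smooth functions which vanish except for the following.

- There are wells ($k\le0$) at $\mathbf i_1$ and $\mathbf o_J$. Their supports shrink, and their masses $\int\exp(-2k)\,ds$ tend to infinity.
- There are barriers ($k\ge0$) at the marks, supported where $f=\pm1$. Their heights make all $R_i$ tend to infinity, with $t_j=A_j/2$ at $w=0$.

Changing $w$ multiplies $R_1$ by $\exp(-2w)$ and $R_2$ by $\exp(2w)$, up to bounded additive terms. So $t_j\to A_j/2+4w$ uniformly in $w$.

The bounds on $\rho$ show that the density $m_w$ concentrates in the two wells, and $m_w(\operatorname{supp}f)\to0$ uniformly. By (19), $\rho$ is asymptotically constant in each well. At $w=0$ the ratio $\rho(\mathbf o_J)/\rho(\mathbf i_1)$ is fixed by (20), so we can choose the ratio of the well masses to give them equal limiting probability. Then, uniformly in $w$,

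$$-m_w(e)\to\Phi(w)\triangleq\tanh\Big(\tfrac12\sum_j\big[\Lambda_j(A_j/2+4w)-\Lambda_j(A_j/2)\big]\Big).$$

We have $\Phi(0)=0$, and $\Phi'(0)$ is the left side of (18). Choose $w_1\in(0,1]$ with $\Phi(w_1)>\gamma w_1$.

*Returning to the torus.* Choose $k$ far enough along the sequence. If $d\ge2$, add $D/(2\delta^2)$ with $\delta$ small, and then mollify $D$ at a still smaller scale. Lemma 3 and the continuity noted after (15) both apply along arbitrary convergent sequences of $w$, so the approximations are uniform in $w$.

We obtain a smooth energy $H$ for which the stationary densities $\mu_w$ of $H+wf$ satisfy

$$\mu_0(e)-\mu_{w_1}(e)>\gamma w_1,\qquad\sup_{0\le w\le w_1}\mu_w(\operatorname{supp}f)<\eta .$$

The second bound passes through the weak limit because $\operatorname{supp}f$ is closed.

By the mean value theorem, $-\partial_w\mu_w(e)>\gamma$ at some $w^\circ\in(0,w_1)$. Put $h=H+w^\circ f$, and choose $q$ so that the Bellman error of $h$ is $e$. Then (12) gives $c'>\gamma$. ∎

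### 3.5 The minimax error

An *$N$-sample estimator* is given $\mathbf a$, $h$ and $q$ everywhere. It draws $N$ states from any joint distribution whose marginals equal $\mu$. It then observes $f$ and all its derivatives at those states, and returns a possibly random number $\widehat c\,'$. This includes independent samples, and samples at arbitrary fixed times along stationary trajectories of any length. Define

$$\mathcal E_N(\mathbf a)\triangleq\inf_{\text{estimators}}\ \sup_{\text{normalized instances}}\mathbb E\,|\widehat c\,'-c'| .$$

**Theorem 4.** *For every smooth drift $\mathbf a$ and every $N\ge2$,*

$$\beta(\mathbf a)\ \le\ \mathcal E_N(\mathbf a)\ \le\ \beta(\mathbf a)+\frac4{\sqrt{\lfloor N/2\rfloor}} .$$

*The upper bound is achieved by sampling the TD(0) estimate (13).*

**Proof:** For independent $\mathbf x,\mathbf y\sim\mu$, the product $(f(\mathbf x)-f(\mathbf y))(e(\mathbf x)-e(\mathbf y))$ is bounded by $4$ and has mean $2\operatorname{Cov}(f,e)$. Average it over $\lfloor N/2\rfloor$ independent pairs. Its bias is at most $\beta(\mathbf a)$ by Section 3.1 and (14). This gives the upper bound.

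For the lower bound we may assume that $\mathbf a$ is not a gradient. Take the instance from Lemma 4, and a second instance with $-f$ in place of $f$. They share $h$, $q$ and $\mu$, and their gradients differ by more than $2\gamma$.

With probability at least $1-N\eta$ no sample lies in $\operatorname{supp}f$, and the observations in the two instances coincide. One of the two expected errors is therefore at least $\gamma(1-N\eta)$. Let $\eta\to0$ and $\gamma\uparrow\beta(\mathbf a)$. ∎

On the circle, looking ahead cannot improve on the worst-case bias of TD(0). In two or more dimensions the limiting error jumps from zero to infinity under any violation of detailed balance. Lemma 4 also shows that, in those dimensions, a response bound such as (14) cannot hold over all energies with a constant depending only on $\mathbf a$.

## 4 Summary

Detailed balance determines whether a compatible critic can bootstrap in an LMDP. It holds for random walks on undirected graphs, birth-death chains, Metropolis dynamics and overdamped motion in a potential. In these problems the auxiliary regression of [14] can be replaced by two-step TD, or by TD(0) in continuous time. The gradient can then be estimated from a number of independent stationary samples that does not depend on the mixing time, although producing those samples may still require mixing.

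Without detailed balance, the net current in (6) carries information from the distant future. At almost every policy no TD rule recovers it exactly, and for diffusions in dimension two or more no sample size bounds the worst-case error.

The negative results are worst-case over features and costs, and Theorem 4 uses policies with high barriers. They are consistent with the good behavior of $\lambda=0.2$ reported in [14]. Mechanical systems with inertia lack detailed balance in the sense used here, and their noise is degenerate. Theorem 4 does not cover them.
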